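# Submodular Sequencing from Chosen Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential submodular maximization asks for a list of items that maximizes a sum of monotone submodular functions, one for each prefix length. In the sample model of Yuan and Tang, the decision maker sees only the total utility of random lists of varying lengths. We ask what can be achieved if these lists may be chosen adaptively and their total utilities are observed exactly. Earlier results place the best ratio between the greedy guarantee of $1/2$ and the ratio $1-1/e$ available when the individual functions are known. We show that neither is the answer. Polynomially many queries give a $(5/9-\epsilon)$-approximation, with no assumption on curvature, while a ratio of $0.5695$ requires exponentially many queries. Thus the greedy algorithm can be beaten, but an oracle for the objective is strictly weaker than oracles for its components.

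## 1. Introduction

Submodular functions are the standard model of diminishing returns, and in many applications the selected items must also be ordered. In *sequential submodular maximization* (Asadpour et al. 2022), there are $n$ items and $k$ monotone submodular functions $f_1,\dots,f_k$. A list $\pi$ has utility $F(\pi)=\sum_j f_j(\pi_{[j]})$, where $\pi_{[j]}$ consists of its first $j$ items. For an online retailer, $f_j$ measures the purchases of customers who read at most $j$ products. We call $j$ their *patience level*.

Yuan and Tang (2024) point out that a retailer seldom knows these functions. It sees lists of different lengths and the total utility each one earned. They give curvature-dependent guarantees when the lists are random. Their model imposes two restrictions at once: the retailer does not choose the lists, and it does not see how utility divides among patience levels.

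We ask what the second restriction costs on its own. Suppose the retailer may test any list of at most $k$ distinct items and learn its exact utility. *Is knowing $F$ as good as knowing $f_1,\dots,f_k$?*

With a single patience level the answer is yes, since the greedy algorithm attains the optimal ratio $1-1/e$. With many levels, greedy guarantees only $1/2$, and the known $(1-1/e)$-approximations use information that tests of lists do not supply. We prove that the best ratio attainable with polynomially many tests lies between

$$\frac59\approx0.5556\qquad\text{and}\qquad \gamma^*=\frac{1+\sqrt2\,e^{\pi/4}}{1+2\sqrt2\,e^{\pi/4}}\approx0.5694 .$$

The algorithm (Theorem 1) combines two experiments: appending an item to a short list, and swapping two adjacent items. In the hard instance (Theorem 2), one group of very patient customers exactly cancels everything that the other customers would reveal. A gap of less than $0.014$ remains between the bounds.

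## 2. Related Work

For a monotone submodular set function under a cardinality constraint, greedy attains $1-1/e$ (Nemhauser et al. 1978), and this is optimal with polynomially many queries (Nemhauser and Wolsey 1978). Random samples do not give a constant ratio in general (Balkanski et al. 2017), but they do under bounded curvature (Balkanski et al. 2016). Yuan and Tang (2024) carry the latter approach over to sequences.

Asadpour et al. (2022) show that greedy sequencing, which evaluates only $F$, has ratio exactly $1/2$. Their $(1-1/e)$-approximation evaluates the functions $f_j$ on sets that need not be the corresponding prefixes of any list. Under bandit feedback, Niazadeh et al. (2021) obtain the factor $1/2$. Wan et al. (2023) reach $1-1/e$ by assuming a dummy element of zero value, which amounts to allowing blank positions inside a list. The closest oracle separation is due to Pedramfar and Aggarwal (2027). For a set function over a matroid, they show that the optimal ratio is $1/2$ with queries to bases and $1-1/e$ with queries to independent sets. In our model every feasible list may be queried, and the answer lies strictly between these values.

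Our algorithm uses the multilinear extension (Calinescu et al. 2011), online gradient ascent (Zinkevich 2003), and partial enumeration (Sviridenko 2004). Following a weighted combination of gradients is an idea from non-oblivious search (Filmus and Ward 2014, Zhang et al. 2022). Our lower bound uses the hidden-set method (Nemhauser and Wolsey 1978, Vondrák 2013). The new ingredients are the score function of Section 4 and the cancellation across patience levels in Section 5.2.

## 3. Preliminaries and Problem Formulation

Write $f(i\mid S)=f(S\cup\{i\})-f(S)$ and $a^+=\max\{a,0\}$. For a vector $z$ with entries in $[0,1]$, let $S_z$ contain each item independently with the probability given by $z$. The *mass* of $z$ is the sum of its entries. We write $f(z)=\mathbb E f(S_z)$ for the multilinear extension, so that $\partial_i f(z)=\mathbb E f(i\mid S_z\setminus\{i\})$.

We use three standard facts about a monotone submodular $f$ with $f(\emptyset)=0$.

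- **(F1)** $\nabla f$ is nonnegative and coordinatewise nonincreasing. Hence $\langle z'-z,\nabla f(z')\rangle\le f(z')-f(z)$ for $z\le z'$.
- **(F2)** $\langle y,\nabla f(z)\rangle\ge f(y)-f(z)$ for all $y,z$.
- **(F3)** A random set containing each item of $A$ with probability at least $p$ has expected value at least $pf(A)$.

### 3.1. Utility Function

Let $|\Omega|=n\ge k$, and let $f_1,\dots,f_k:2^\Omega\to\mathbb R_{\ge0}$ be monotone and submodular with $f_j(\emptyset)=0$. A *list* is a sequence of at most $k$ distinct items, and

$$F(\pi)=\sum_{j=1}^k f_j(\pi_{[j]}).$$

If $\pi$ has fewer than $j$ items, then $\pi_{[j]}$ is all of $\pi$: a patient customer reads the whole of a short list. This is the convention used in the analysis of Yuan and Tang (2024). Let $\pi^*$ be an optimal list of length $k$, and put $\mathrm{OPT}=F(\pi^*)$.

### 3.2. Problem Formulation

An algorithm knows $\Omega$ and $k$. It adaptively submits lists $\pi$, receives the values $F(\pi)$, and returns a list $\pi^\diamond$. It has ratio $\gamma$ if $\mathbb E F(\pi^\diamond)\ge\gamma\,\mathrm{OPT}$ on every instance.

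## 4. Algorithm Design

Fix $\epsilon\le1/10$ with $1/\epsilon$ an integer. Put $q=1-\epsilon$, $N=\epsilon^{-5}$ and $\xi_j=2e^{-\epsilon^4j/3}$. Choose an integer $K=K(\epsilon)\ge2N$ with $\sum_{j>K}j\sqrt{\xi_j}\le\epsilon^2$. If $z$ has mass at most $j$, Bernstein's inequality gives

$$\Pr\big[\,\big||S_z|-\mathbb E|S_z|\big|>\epsilon^2j\,\big]\le\xi_j. \tag{1}$$

We assume $k\ge K/\epsilon$ until the proof of Theorem 1.

**Padding.** A swap at positions $j$ and $j+1$ compares two values of $f_j$, but only on sets of size exactly $j$. We therefore pad smaller sets. Choose a uniformly random reserve $\Omega_0$ of $\lceil2\epsilon n\rceil$ items, so that $2K\le|\Omega_0|\le3\epsilon n$. Put $\Omega_1=\Omega\setminus\Omega_0$ and $T=\min\{k,|\Omega_1|\}$.

Let $R$ be a uniformly random ordering of $\Omega_0$, with $R_{[r]}=\emptyset$ for $r\le0$. For $S\subseteq\Omega_1$, define

$$\tilde f_j(S)=\mathbb E_R\, f_j\big(S\cup R_{[j-|S|]}\big),\qquad \mu_j=\tilde f_j(\emptyset).$$

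Then $\tilde f_j\ge f_j$ and $\sum_j\mu_j\le\mathrm{OPT}$. The function $\tilde f_j$ need not be monotone or submodular.

**Fractional lists.** Call a vector in $[0,1/N]^{\Omega_1}$ *spread* if its mass is $q$. Let $\mathcal P$ be the polytope of tuples $x=(x_1,\dots,x_T)$ of spread vectors with $\sum_t x_t\le q\mathbf 1$. For real $t\in(0,T]$, write

$$x_t=x_{\lceil t\rceil},\qquad z_t=\int_0^t x_s\,ds,\qquad \bar x_t=z_t/t .$$

The vector $\bar x_t$ is spread. We define $\bar u_t$ in the same way for any $u\in\mathcal P$.

Call a level $j$ *short* if $j\le K$, *medium* if $K<j\le T$, and *long* if $j>T$. For a medium level $j$ and $t\ge j$, let

$$\zeta_j(t)=\tfrac12z_s+\Big(1-\frac{s}{2j}\Big)^{+}z_j,\qquad s=\min\{t,T\}.$$

This path starts at $\zeta_j(j)=z_j$. For $t\in[j,2j]$, it has mass $qj$ and entries at most $q$.

**The score.** Given $x\in\mathcal P$, define the linear function $W^x(u)=\sum_jW_j(u)$ by

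$$W_j(u)=\int_0^T\langle u_t,\nabla f_j(z_t/2)\rangle\,dt+C_j(u). \tag{2}$$

For short $j$, let $C_j(u)=-\int_0^T\langle u_t,\nabla\tilde f_j(z_t/2)\rangle\,dt$. For long $j$, let $C_j=0$. For medium $j$, let

$$C_j(u)=-\int_j^T\langle u_t,\nabla\tilde f_j(\zeta_j(t))\rangle\,dt+\int_j^{2j}\langle\bar u_j,\nabla\tilde f_j(\zeta_j(t))\rangle\,dt+\frac j2\langle\bar u_j,\nabla\tilde f_j(z_j)\rangle. \tag{3}$$

Informally, the integral in (2) evaluates a candidate for position $t$ by appending it to a random half of the earlier items. This wrongly credits it with customers of patience below $t$. The first term of (3) reduces that credit. The other two terms reward the items that fill out the path $\zeta_j$, with weights that make the analysis telescope.

Lemma 6 in the appendix constructs, from polynomially many queries, a random vector $\widetilde\Delta(x)$ that estimates the coefficients of $W^x$. Let $\Lambda$ be the largest utility of a one-item list. Then $\Lambda\le\mathrm{OPT}\le n\Lambda$, and we may assume $\Lambda>0$.

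> **Algorithm 1: Sequencing-from-Chosen-Samples**
>
> 1. Draw $\Omega_0$, choose any $x^1\in\mathcal P$, and set $I=n^8/\epsilon^2$.
> 2. For $s=1,\dots,I$, let $x^{s+1}$ be the Euclidean projection of $x^s+\frac{\epsilon}{4n^6\Lambda}\widetilde\Delta(x^s)$ onto $\mathcal P$.
> 3. Choose $x$ uniformly from $x^1,\dots,x^I$. Set $\tau=1$ with probability $7/9$, and otherwise draw $\tau$ uniformly from $[1,2]$.
> 4. Draw $R$ and independent uniform numbers $U_i\in[0,1]$. For medium $j$, set $S_j=\{i\in\Omega_1:U_i\le\zeta_j(\tau j)_i\}$ and $r_j=\lfloor(\epsilon-\epsilon^2)j\rfloor$.
> 5. Order $\Omega$ so that every $S_j\cup R_{[r_j]}$ is an initial segment.
> 6. If $T<k$, move a uniformly random set of $n-T$ items to the end. Return the first $k$ items as $\pi^\diamond$.

Step 5 is possible because these sets are nested. Indeed, $s=\min\{\tau j,T\}$ is nondecreasing in $j$ and $s/j$ is nonincreasing, so $\zeta_j(\tau j)$ is nondecreasing in $j$.

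## 5. Performance Analysis

### 5.1. Approximation Ratio

We first prove two lemmas. The first relates the score to the utility, and the second analyzes Algorithm 1. Constants hidden in $O(\epsilon)$ are absolute. Define

$$A_j=\int_1^2\tilde f_j(\zeta_j(\tau j))\,d\tau,\qquad V(x)=\sum_{j\text{ medium}}\Big(\frac79\tilde f_j(z_j)+\frac29A_j\Big)+\sum_{j\text{ long}}f_j(\Omega).$$

Lemma 5 in the appendix provides vectors $m_j(z)\ge0$ such that, for all $y$ and $z$,

$$\nabla\tilde f_j(z)\le m_j(z)\le\nabla f_j(z),\qquad \langle y,m_j(z)\rangle\ge f_j(y)-\tilde f_j(z). \tag{4}$$

Moreover, if $j$ is medium, $z\le q\mathbf 1$ has mass $qj$, and $v,v'$ are spread, then

$$\big|\langle v-v',\,m_j(z)-\nabla\tilde f_j(z)\rangle\big|\le6\epsilon\mu_j/j. \tag{5}$$

**Lemma 1.** *Let $x,u\in\mathcal P$ and $y_j=\int_0^{\min\{j,T\}}u_t\,dt$. Then*

$$W^x(u)-W^x(x)\ge\frac52\sum_{j>K}f_j(y_j)-\frac92V(x)-2\sum_{j\le K}\mu_j-21\epsilon\,\mathrm{OPT}.$$

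*Proof.* At $u=x$, the integral in (2) equals $2f_j(z_T/2)$ by the chain rule.

If $j$ is short, then $W_j(u)\ge0$ by (4), and

$$W_j(x)=2f_j(z_T/2)-2\tilde f_j(z_T/2)+2\mu_j\le2\mu_j.$$

If $j$ is long, then (F1) and (F2) give

$$W_j(u)-W_j(x)\ge f_j(y_j)-3f_j(z_T/2)\ge\tfrac52f_j(y_j)-\tfrac92f_j(\Omega).$$

Now let $j$ be medium, and put $t^*=\min\{2j,T\}$. Obtain $\widehat W_j$ from $W_j$ by replacing $\nabla\tilde f_j$ with $m_j$ everywhere in (3), except on the part $[t^*,T]$ of the first integral. The replaced terms have total weight at most $5j/2$. By (5),

$$W_j(u)-W_j(x)\ge\widehat W_j(u)-\widehat W_j(x)-15\epsilon\mu_j. \tag{6}$$

We bound $\widehat W_j(u)$ from below. For $t\in[j,T]$ we have $\zeta_j(t)\ge z_t/2$. By (4) and (F1), the part $[j,T]$ of the integral in (2) is therefore at least the subtracted integral. The part $[0,j]$ is at least $\langle y_j,\nabla f_j(z_j/2)\rangle\ge f_j(y_j)-f_j(z_j/2)$. Applying (4) to the last two terms, with $j\bar u_j=y_j$, gives

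$$\widehat W_j(u)\ge\tfrac52f_j(y_j)-f_j(z_j/2)-A_j-\tfrac12\tilde f_j(z_j). \tag{7}$$

Next we bound $\widehat W_j(x)$ from above. On $[j,t^*]$, the derivative of $\zeta_j$ is $(x_t-\bar x_j)/2$. By (5) and the chain rule, the two integrals of (3) contribute on this range

$$\int_j^{t^*}\langle\bar x_j-x_t,m_j(\zeta_j(t))\rangle\,dt\le2\tilde f_j(z_j)-2\tilde f_j(\zeta_j(t^*))+6\epsilon\mu_j .$$

Beyond $t^*$ they contribute at most $2\tilde f_j(\zeta_j(t^*))-2f_j(z_T/2)$. To see this, use $\tilde f_j\ge f_j$ in each of the following cases.

- If $2j\le T$, the contribution is $-\int_{2j}^T\langle x_t,\nabla\tilde f_j(z_t/2)\rangle\,dt=2\tilde f_j(\zeta_j(t^*))-2\tilde f_j(z_T/2)$.
- If $2j>T$, it is $(2j-T)\langle\bar x_j,m_j(\zeta_j(T))\rangle=2\langle\zeta_j(T)-z_T/2,\,m_j(\zeta_j(T))\rangle$. By (4) and (F1), this is at most $2f_j(\zeta_j(T))-2f_j(z_T/2)$.

The last term is $\frac12\langle z_j,m_j(z_j)\rangle\le f_j(z_j)-f_j(z_j/2)$, again by (4) and (F1). Adding these bounds to $2f_j(z_T/2)$ yields

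$$\widehat W_j(x)\le3\tilde f_j(z_j)-f_j(z_j/2)+6\epsilon\mu_j. \tag{8}$$

Inequalities (6)–(8) imply

$$W_j(u)-W_j(x)\ge\tfrac52f_j(y_j)-\tfrac72\tilde f_j(z_j)-A_j-21\epsilon\mu_j.$$

Summing over all levels proves the lemma. $\square$

**Lemma 2.** *Let $D=F(\pi^*_{[K]})$. Algorithm 1 satisfies $\mathbb E F(\pi^\diamond)\ge\big(\frac59-O(\epsilon)\big)\mathrm{OPT}-D$.*

*Proof.* Submodularity gives

$$\sum_{j>K}f_j\big(\pi^*_{[j]}\setminus\pi^*_{[K]}\big)\ge\mathrm{OPT}-D. \tag{9}$$

Replace the first $K$ items of $\pi^*$ by $R_{[K]}$ and delete later repetitions. By (9), the resulting list has expected utility at least $\sum_{j\le K}\mu_j+\mathrm{OPT}-D$. Hence $\sum_{j\le K}\mu_j\le D$.

We now construct a point $u\in\mathcal P$. Delete from $\pi^*$ its first $K$ items and all reserve items. Extend the result to a sequence $\sigma$ of $T$ distinct items of $\Omega_1$. Partition $\{1,\dots,T\}$ into intervals with lengths between $N$ and $2N$. Let $u_t$ distribute mass $q$ evenly over the items that $\sigma$ places in the interval containing $t$.

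For $j>K$, the vector $y_j$ of Lemma 1 equals $q$ on every item of $(\pi^*_{[j]}\setminus\pi^*_{[K]})\cap\Omega_1$, because $K\ge2N$. Each item lies in $\Omega_0$ with probability at most $3\epsilon$. By (F3) and (9),

$$\mathbb E\sum_{j>K}f_j(y_j)\ge(1-4\epsilon)(\mathrm{OPT}-D). \tag{10}$$

We use the regret bound for online gradient ascent (Zinkevich 2003). On a compact convex set of diameter at most $d$, with linear rewards of norm at most $g$ and step $d/(g\sqrt I)$, the average regret over $I$ steps is at most $dg/\sqrt I$. Here we may take $d=n$ and, by Lemma 6, $g=4n^3\Lambda$. The average regret is then at most $4\epsilon\,\mathrm{OPT}$. Since $u$ is fixed once $\Omega_0$ is drawn, the bias bound of Lemma 6 gives

$$\mathbb E[W^x(u)-W^x(x)]\le O(\epsilon)\mathrm{OPT}.$$

Combining this with Lemma 1 and (10), we obtain

$$\tfrac92\,\mathbb E V(x)\ge\tfrac52(\mathrm{OPT}-D)-2D-O(\epsilon)\mathrm{OPT}.$$

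Lemma 7 in the appendix shows that rounding loses only a further $O(\epsilon)\mathrm{OPT}$. $\square$

Guessing a short prefix removes the term $D$.

**Theorem 1.** *For every fixed $\epsilon>0$ and all $k\le n$, a randomized algorithm achieves ratio $5/9-\epsilon$ with a number of queries to $F$ that is polynomial in $n$.*

*Proof.* If $k\le2K/\epsilon$, query every list. Otherwise, enumerate all lists $\sigma$ of length $\ell\in\{0,K,\dots,(1/\epsilon-1)K\}$. For each one, run Algorithm 1 on $\Omega\setminus\sigma$ with the $k-\ell$ functions $S\mapsto f_{\ell+j}(\sigma\cup S)-f_{\ell+j}(\sigma)$. The oracle for this instance is $\pi\mapsto F(\sigma,\pi)-F(\sigma)$. Append each output to its prefix and return the best resulting list.

The increments $F(\pi^*_{[\ell+K]})-F(\pi^*_{[\ell]})$ sum to at most $\mathrm{OPT}$, so one of them is at most $\epsilon\,\mathrm{OPT}$. Take that $\ell$ and $\sigma=\pi^*_{[\ell]}$. The rest of $\pi^*$ is optimal for the residual instance, and it has $D\le\epsilon\,\mathrm{OPT}$. By Lemma 2, the expected utility is at least

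$$F(\sigma)+\tfrac59\big(\mathrm{OPT}-F(\sigma)\big)-O(\epsilon)\mathrm{OPT}.$$

Rescaling $\epsilon$ completes the proof. $\square$

### 5.2. Query Lower Bound

Put $X^*=\sqrt2e^{\pi/4}$ and $\rho(y)=\max\{y,1/2\}^{-2}$. Fix a rational $\eta\in(0,1/10)$, and let $d_l=1+(l+1)\eta$. Lemma 8 in the appendix supplies an integer $L$, weights $\nu_0,\dots,\nu_L>0$, and nonincreasing functions $\psi_0,\dots,\psi_L:[0,\infty)\to[0,\infty)$ with Lipschitz derivatives such that:

- **(P1)** $\psi_l(y)=0$ for $y\ge d_l-\eta$;
- **(P2)** $\psi_l(y)\ge\nu_l(d_l-3\eta-y)$;
- **(P3)** $-\sum_l\psi_l'(y)\le\rho(y)$;
- **(P4)** $X:=\sum_l\nu_ld_l\ge X^*-\eta$.

Fix an integer $P$, and then a sufficiently small $\kappa\in(0,\eta)$. Let $M$ be a large integer for which all the numbers

$$t_p=M(1-3\eta)^{-p},\qquad J_{pl}=d_lt_p\qquad(0\le p\le P,\ 0\le l\le L)$$

are integers. Set $k_0=J_{PL}$, $k=2k_0$ and $\beta=\lfloor\kappa M\rfloor$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ below may depend on $\eta$ and $P$, but not on $\kappa$ or $M$.

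The instance is determined by a sequence $o_1,\dots,o_{k_0}$ of *hidden* items. All other items are *ordinary*. For $1\le p\le P$, the block $O_p=\{o_s:t_{p-1}<s\le t_p\}$ has $3\eta t_p$ items. Let $O_0$ contain the remaining hidden items.

For a set $S$, let $w$ and $h$ count its ordinary and hidden items, and put $h_p=|S\cap O_p|$ and $\underline h_p=\min\{h_p,\beta\}$. For $p\ge1$, writing $t=t_p$ and $v=\min\{w,J_{pl}\}$, define

$$g_{pl}(S)=\frac1t\Big[3\eta\nu_l(h+v)+\underline h_p\,\psi_l\Big(\frac vt\Big)+(h_p-\underline h_p)\,\nu_l\Big(d_l-3\eta-\frac vt\Big)\Big]+\eta^2\nu_l\big(1-e^{-|S|/t}\big).$$

This function will have patience level $J_{pl}$. It values the hidden sequence at almost twice an ordinary list. On short lists, however, its $\psi_l$ term exposes the hidden items. We cancel that term with

$$G(S)=(1+\eta)\,\Gamma\Big(\frac{w+\sum_{p=0}^P\underline h_p}{M}\Big)-\sum_{p=1}^P\underline h_p\Psi_p(w),\qquad \Psi_p(w)=\frac1{t_p}\sum_l\psi_l\Big(\frac w{t_p}\Big).$$

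Here $\Gamma(0)=0$ and $\Gamma'(y)=\int_y^\infty\rho$, so $\Gamma(y)-\ln y$ is constant for $y\ge1/2$. Let $f_j$ be the sum of the functions $g_{pl}$ with $J_{pl}=j$, and let $f_k=G$.

**Lemma 3.** *If $\kappa$ is small enough and $M$ is large enough, every $f_j$ is monotone and submodular, with $f_j(\emptyset)=0$.*

*Proof.* All the functions vanish on $\emptyset$.

Consider the bracket in $g_{pl}$. An item of $O_p$ has marginal $3\eta\nu_l+\psi_l(v/t)$ when $h_p<\beta$, and $\nu_l(d_l-v/t)\ge0$ otherwise. The first value is at least the second by (P2), and both are nonincreasing in $w$. Every other hidden item has marginal $3\eta\nu_l$. Thus monotonicity can fail only for an ordinary item, and submodularity only for a pair of ordinary items.

An ordinary item has marginal $0$ when $w\ge J_{pl}$. Otherwise its marginal is

$$\nu_l\Big(3\eta-\frac{h_p-\underline h_p}{t}\Big)+\underline h_p\Big[\psi_l\Big(\frac{w+1}t\Big)-\psi_l\Big(\frac wt\Big)\Big].$$

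The first summand is nonnegative and independent of $w$. The second is $O(\kappa)$, changes by $O(\kappa/M)$ when $w$ increases by one, and vanishes at $w=J_{pl}-1$ by (P1).

After division by $t$, first differences are therefore at least $-O(\kappa/M)$ and second differences are at most $O(\kappa/M^2)$. Violations occur only when $w<J_{pl}$, and then $|S|\le k$. In that range the exponential term, which is increasing and concave everywhere, has first differences $\Theta(1/M)$ and second differences $-\Theta(1/M^2)$. For small $\kappa$ it outweighs the violations.

Next regard $G$ as a function of real variables $w\ge0$ and $\underline h_p\in[0,\beta]$. Let $y$ be the argument of $\Gamma$, and put $H=(1+\eta)\rho(y)/M^2$. Since $y\le w/M+(P+1)\kappa$, we have $H\ge\rho(w/M)/M^2$ for small $\kappa$. By (P3) and $t_p\ge M$, it follows that $-\Psi_p'(w)\le H$.

The gradient of $G$ is Lipschitz, and almost everywhere its second derivatives have the forms

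$$-H,\qquad -H-\Psi_p'(w),\qquad -H-\sum_p\underline h_p\Psi_p''(w).$$

The last sum vanishes for $w\ge k_0$. For $w<k_0$ it is $O(\kappa/M^2)$, while $H=\Theta(1/M^2)$. So all second derivatives are nonpositive. The first derivatives are positive for $w\ge k_0$, and hence everywhere. Substituting the counts $w$ and $\min\{h_p,\beta\}$, which concern disjoint classes of items, gives a monotone submodular function. $\square$

**Lemma 4.** *There is a function $F_0$, independent of the hidden sequence, such that $F(\pi)=F_0(|\pi|)$ whenever $\pi$ contains at most $\beta$ hidden items. Moreover,*

$$F_0\le(3\eta+\eta^2)PX+(1+\eta)\Gamma(k/M),\qquad \mathrm{OPT}\ge3\eta(2-3\eta)PX+(1+\eta)\Gamma(k_0/M).$$

*Proof.* Let $\pi$ be such a list, and compute $w$ and $h_p$ on all of $\pi$. With $J=J_{pl}$, $t=t_p$ and $s=\min\{|\pi|,J\}$, we claim that

$$g_{pl}(\pi_{[J]})=\frac{3\eta\nu_ls}{t}+\eta^2\nu_l\big(1-e^{-s/t}\big)+\frac{h_p}{t}\psi_l\Big(\frac wt\Big). \tag{11}$$

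If $|\pi|\le J$, this is the definition. Otherwise both $\pi_{[J]}$ and $\pi$ contain at least $J-\beta\ge(d_l-\eta)t$ ordinary items, so the $\psi_l$ terms on both sides vanish by (P1).

Summed over $p$ and $l$, the last terms of (11) give $\sum_ph_p\Psi_p(w)$. This is exactly what $G(\pi)=(1+\eta)\Gamma(|\pi|/M)-\sum_ph_p\Psi_p(w)$ subtracts. The remainder depends only on $|\pi|$. It obeys the stated bound because $s/t\le d_l$ and $d_l\ge1$.

For the optimum, list the hidden sequence followed by $k_0$ ordinary items. The first $J_{pl}$ items are hidden and include $O_p$. By (P2), $g_{pl}$ contributes at least

$$3\eta\nu_ld_l+3\eta\nu_l(d_l-3\eta)\ge3\eta(2-3\eta)\nu_ld_l.$$

Finally, $\Psi_p(k_0)=0$ for every $p$, so $G$ contributes at least $(1+\eta)\Gamma(k_0/M)$. $\square$

These two lemmas give the lower bound.

**Theorem 2.** *For every $\epsilon>0$ there is $a>0$ such that, for infinitely many $n$, no randomized adaptive algorithm making at most $2^{an}$ queries to $F$ has ratio $\gamma^*+\epsilon$.*

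*Proof.* Both $\Gamma(k/M)$ and $\Gamma(k_0/M)$ equal $-P\ln(1-3\eta)$ plus a term depending only on $\eta$. As $P\to\infty$, the quotient of the two bounds in Lemma 4 therefore tends to

$$\frac{(1+\eta/3)X+\lambda}{(2-3\eta)X+\lambda},\qquad \lambda=\frac{-(1+\eta)\ln(1-3\eta)}{3\eta}.$$

This expression decreases in $X$. By (P4), its limit superior as $\eta\to0$ is at most $(1+X^*)/(1+2X^*)=\gamma^*$. Choose $\eta$ and $P$ so that $F_0\le(\gamma^*+\epsilon/2)\mathrm{OPT}$, and choose $\kappa$ as in Lemma 3.

Let $n=Ck$, where the integer constant $C$ is large enough that $kk_0/n\le\beta/6$. Draw the hidden sequence uniformly at random. This does not affect $\mathrm{OPT}$. A fixed list contains more than $\beta$ hidden items with probability at most

$$\binom k\beta(k_0/n)^\beta\le(e/6)^\beta\le2^{-\beta}.$$

Consider an algorithm making at most $2^{\beta/2}$ queries. Fix its random bits and run it with the answers $F_0(|\pi|)$. Its queries and output in this run do not depend on the hidden sequence. With probability at least $1-2^{1-\beta/2}$, none of them contains more than $\beta$ hidden items. In that event, Lemma 4 shows that the true run is identical and returns utility at most $(\gamma^*+\epsilon/2)\mathrm{OPT}$.

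For large $M$, some hidden sequence thus gives an expected ratio below $\gamma^*+\epsilon$. Since $\beta$ is at least a constant fraction of $n$, the theorem follows. $\square$

### 5.3. Discussions

We close with three remarks.

First, both theorems bear on the noisy feedback of Yuan and Tang (2024), where an observation lies in $[0,\delta]$ and has mean $F(\pi)$. Noise does not change the mean of $\widetilde\Delta(x)$. If we use $\delta$ in place of $\Lambda$ and average repeated observations when comparing lists, Theorem 1 holds with an extra additive loss of $\epsilon\delta$. Theorem 2 applies to every instance-independent sampling distribution.

Second, the lower bound does not need curvature $1$. Every singleton value in the construction is $O(1/M)$. Adding a small multiple of $|S|/M$ to $G$ and to each $g_{pl}$ gives curvature at most some $c(\epsilon)<1$, and changes $F$ only by a small function of the length. The lower bound does need blank positions to be unavailable. It shows that the factor $1-1/e$ of Wan et al. (2023) cannot be reached in polynomially many rounds without their dummy element, even if lists may be cut short.

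Third, we have not determined the optimal ratio within $[5/9,\gamma^*]$.

## 6. Appendix

By submodularity, the increments of $r\mapsto\mathbb Ef_j(R_{[r]})$ are nonincreasing. Hence, for $S\subseteq\Omega_1$ and $1\le r\le j$,

$$0\le\mathbb E\big[f_j(S\cup R_{[r]})-f_j(S\cup R_{[r-1]})\big]\le\mu_j/r. \tag{12}$$

**Lemma 5.** *There are vectors $m_j(z)\ge0$ satisfying (4) and (5).*

*Proof.* For $S\subseteq\Omega_1$, $i\in\Omega_1\setminus S$ and $r=j-|S|$, put

$$m_j(i,S)=\mathbb Ef_j(i\mid S\cup R_{[r-1]}),\qquad \theta(S)=\mathbb E\big[f_j(S\cup R_{[r]})-f_j(S\cup R_{[r-1]})\big].$$

Then $\tilde f_j(i\mid S)=m_j(i,S)-\theta(S)$. Define $m_j(z)_i=\mathbb E\,m_j(i,S_z\setminus\{i\})$. The first part of (4) follows from $\theta\ge0$ and submodularity.

For any $A\subseteq\Omega_1$, monotonicity and submodularity give

$$f_j(A)\le\tilde f_j(S)+\sum_{i\in A\setminus S}m_j(i,S)\le\tilde f_j(S)+\sum_{i\in A}m_j(i,S\setminus\{i\}).$$

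Averaging over independent $A=S_y$ and $S=S_z$ proves the second part.

For (5), let $S=S_z$. Coordinate $i$ of $m_j(z)-\nabla\tilde f_j(z)$ equals $\mathbb E[\theta(S)\mid i\notin S]$. Write it as $\mathbb E\theta(S)+e_i$. The constant part cancels against $v-v'$, since $v$ and $v'$ have equal mass.

In this paragraph, $z_i$ denotes coordinate $i$ of $z$. If $z_i=0$, then $e_i=0$. The remaining indicators $\mathbf 1\{i\notin S\}$ are independent, with variances $z_i(1-z_i)$, and their covariances with $\theta(S)$ are $(1-z_i)e_i$. Bessel's inequality and $z_i\le1-\epsilon$ give

$$\epsilon\|e\|_2^2\le\sum_{i:z_i>0}\frac{1-z_i}{z_i}e_i^2\le\mathbb E\theta(S)^2 .$$

By (1), $r\ge\epsilon j/2$ except with probability $\xi_j\le j^{-2}$. So (12) gives $\mathbb E\theta(S)^2\le5\mu_j^2/(\epsilon j)^2$, and $\|e\|_2\le3\epsilon^{-3/2}\mu_j/j$. A spread vector has Euclidean norm at most $N^{-1/2}=\epsilon^{5/2}$. The Cauchy–Schwarz inequality now gives (5). $\square$

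**Lemma 6.** *Given $x\in\mathcal P$, polynomially many queries produce a random vector $\widetilde\Delta(x)$ with entries of absolute value at most $4k\,\mathrm{OPT}$, such that*

$$\big|\mathbb E\langle\widetilde\Delta(x),u\rangle-W^x(u)\big|\le O(\epsilon)\mathrm{OPT}\qquad\text{for all }u\in\mathcal P.$$

*Proof.* List $S\subseteq\Omega_1$ in any order, and let $i\in\Omega_1\setminus S$. If $|S|<k$, appending $i$ reveals

$$F(S,i)-F(S)=\sum_{j>|S|}f_j(i\mid S). \tag{13}$$

Suppose next that $r=j-|S|$ satisfies $1\le r\le|\Omega_0|$. Let $B$ list $S\cup R_{[r-1]}$, and let $e$ be item $r$ of $R$. With lists truncated to $k$ items,

$$\mathbb E\big[F(B,i,e)-F(B,e,i)\big]=\tilde f_j(i\mid S). \tag{14}$$

Write every derivative in (2) and in $C_j$ as an expected marginal. Discard a marginal at level $j$ if $|S|\ge j$. Also discard a marginal of $\tilde f_j$ if $j-|S|>|\Omega_0|$.

What remains can be estimated without bias using (13) and (14): sample $t$ in each unit interval of integration, and then sample $S$ and $R$. Each observed difference is at most $\mathrm{OPT}$ in absolute value. Each entry of $\widetilde\Delta(x)$ combines differences of total weight at most $1+5k/2\le4k$.

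It remains to bound the discarded marginals, each of which has absolute value at most $\mathrm{OPT}$.

First consider those with $|S|\ge j$. For these, $\tilde f_j(i\mid S)=f_j(i\mid S)$. If $j$ is short, or if $j$ is medium and $2j\le t\le T$, the two gradients occur at the same point $z_t/2$ with opposite signs, so the discarded terms cancel. All other terms have $j>K$, total weight $O(j)$, and evaluation points of mass at most $qj$. By (1), they are discarded with probability at most $\xi_j$.

Now consider those with $j-|S|>|\Omega_0|$. This requires $j>2\epsilon n$, so $j$ is medium and its terms have total weight $O(n)=O(j/\epsilon)$. Their evaluation points have mass at least $qj$, whereas this event forces $|S_z|<(1-2\epsilon)j+1\le qj-\epsilon^2j$. Scaling $z$ down to mass $qj$ and applying (1) bounds its probability by $\xi_j$.

The total bias is at most $\sum_{j>K}O(j/\epsilon)\,\xi_j\,\mathrm{OPT}=O(\epsilon)\mathrm{OPT}$. $\square$

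**Lemma 7.** *Given $\Omega_0$ and $x$, the output of Algorithm 1 satisfies $\mathbb EF(\pi^\diamond)\ge(1-3\epsilon)V(x)-O(\epsilon)\mathrm{OPT}$.*

*Proof.* Fix $\tau$ and a medium level $j$. Suppose that $\big||S_j|-qj\big|\le\epsilon^2j$. Then $|S_j|+r_j\le j$, so the first $j$ items after Step 5 include $S_j\cup R_{[r_j]}$. The definition of $\tilde f_j(S_j)$ uses at most $2\epsilon^2j+1$ further reserve items. By (12), these contribute $O(\epsilon)\mu_j$ in total.

The complementary event has probability at most $\xi_j$. We always have $\tilde f_j(S_j)\le(|S_j|+j)\mathrm{OPT}$, and $\mathbb E(|S_j|+j)^2\le9j^2$. By Cauchy–Schwarz, this event contributes at most $3j\sqrt{\xi_j}\,\mathrm{OPT}$ to $\mathbb E\tilde f_j(S_j)=\tilde f_j(\zeta_j(\tau j))$.

Sum over $j$ and average over $\tau$. After Step 5, the medium levels earn their part of $V(x)$ in expectation, up to $O(\epsilon)\mathrm{OPT}$.

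Step 6 applies only if $T<k$, in which case $n-T=|\Omega_0|$. Each item is then moved with probability at most $3\epsilon$. A medium level keeps all its unmoved items, and a long level sees every unmoved item of $\Omega$. Fact (F3) completes the proof. $\square$

**Lemma 8.** *For every $\eta>0$, there are $L$, weights $\nu_l>0$, and nonnegative nonincreasing functions $\psi_l$ with Lipschitz derivatives that satisfy (P1)–(P4).*

*Proof.* For $\phi\in[0,\pi/4)$, let

$$a(\phi)=\frac{e^{-\phi}}{\cos\phi},\qquad b(\phi)=\frac{e^{-\phi}}{\cos\phi-\sin\phi}.$$

The function $a$ decreases from $1$ and stays above $1/2$. The function $b$ increases from $1$ to infinity. Let $\nu$ be the measure with $\nu[0,\phi]=a(\phi)^{-2}$. It has a unit atom at $0$ and density $2e^{2\phi}\cos\phi\,(\cos\phi-\sin\phi)$. For $\phi>0$, direct calculation gives

$$(b-a)\,d\nu=2e^\phi\sin\phi\,d\phi=d(-1/b),\qquad b\,d\nu=2e^\phi\cos\phi\,d\phi. \tag{15}$$

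Define $\phi_l$ by $b(\phi_l)=1+l\eta$. Put $I_0=\{0\}$, $I_l=(\phi_{l-1},\phi_l]$ for $l\ge1$, and $\nu_l=\nu(I_l)$. On $I_l$ we have $d_l-2\eta\le b\le d_l-\eta$. By (15),

$$\sum_{l=0}^L\nu_ld_l\ge\int_{[0,\phi_L]}b\,d\nu=e^{\phi_L}(\cos\phi_L+\sin\phi_L).$$

The right side tends to $X^*$, so (P4) holds for large $L$.

Now define

$$\chi_l(y)=\int_{I_l}\big[(a-y)^++(b-a)\mathbf 1\{y<b\}\big]\,d\nu .$$

The integrand is nonincreasing in $y$, is at least $(b-y)^+$, and vanishes for $y\ge b$. Hence $\chi_l(y)=0$ for $y\ge d_l-\eta$, and $\chi_l(y)\ge\nu_l(d_l-2\eta-y)$. By (15),

$$\sum_l\chi_l(y)=\int_{[0,\phi_L]}(a-y)^+\,d\nu+\Big(\frac1{\max\{y,1\}}-\frac1{b(\phi_L)}\Big)^+ .$$

For $y<1$, only the first term varies, and it decreases at rate at most $\nu\{a>y\}\le\rho(y)$. For $y>1$, only the second term varies, and it decreases at rate at most $y^{-2}$. The sum is therefore Lipschitz. So is each $\chi_l$, because all the summands are nonincreasing.

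Finally, put $\psi_l(y)=\eta^{-1}\int_y^{y+\eta}\chi_l$. This function is nonnegative and nonincreasing, and its derivative is Lipschitz. Property (P1) is inherited from $\chi_l$. Property (P2) follows from $\psi_l(y)\ge\chi_l(y+\eta)$, and (P3) holds because $\rho$ is nonincreasing. $\square$
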